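# An Exact Small-Gain Condition for Compositional Abstractions of Infinite Switched Networks with $\ell^b$ Output Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when local simulation functions of infinitely many discrete-time switched subsystems can be composed into a simulation function that bounds the $\ell^p$ output error of the network. Sharifi, Swikir, Noroozi and Zamani gave a sufficient condition in terms of a matrix of pairwise gains. We keep their uniformity assumptions and replace this condition by an exact one. Suppose that the output blocks of each subsystem are measured jointly in an $\ell^b$ norm with $b\ge p$, and the internal inputs in arbitrary mode-dependent monotone seminorms. We prove that every pair of networks satisfying given local inequalities has a simulation function comparable to the sum of the local ones, with an input gain of the same type, if and only if a sublinear gain operator has spectral radius less than one on $\ell^c$, where $1/c=1/p-1/b$. The same criterion determines the supremum of the guaranteed decay rates, and the constants are inherited by all finite truncations. For Euclidean norms, $p=2$ and identical local constants on a $d$-regular graph, the admissible coupling gain grows by the factor $d^2$, and the simulation function is still a weighted sum.

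## 1. Introduction

Controllers for power grids, vehicle fleets and other large networks are seldom designed on the full model. One often works with a simpler continuous-space system, called an *abstraction*, and transfers the design to the concrete system through an interface. A *simulation function* [3] bounds the output error caused by this transfer. For a network, one wants to assemble such a function from local ones [4, 5], under a condition that does not deteriorate as subsystems are added. This leads to networks with countably many subsystems.

Sharifi, Swikir, Noroozi and Zamani [1, Theorem 10], extending [2], obtained such a composition for switched subsystems. Their local functions satisfy
$$
\alpha_i|y_i-\hat y_i|^p\le V_i,\qquad V_i^+\le(1-\lambda_i)V_i+\rho_i|w_i-\hat w_i|^p+\bar\rho|\hat u_i|^q, \tag{1}
$$
with $\alpha_i$ and $\lambda_i$ bounded away from zero. Here $y_i$ collects all outputs of subsystem $i$, and $w_i$ all its internal inputs. They form the matrix $\Psi$ with entries $\psi_{ij}=\bar N_i\rho_i/(\lambda_i\alpha_j)$ for the $\bar N_i$ in-neighbors $j$ of $i$. If $\Psi$ has spectral radius less than one on $\ell^1$, then a weighted sum of the $V_i$ is a simulation function. This condition comes from [6] and is described as tight in [1, Remark 11]. Conditions of the same form are still used in recent work [7, 8].

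However, the passage from (1) to pairwise gains loses information. The first inequality in (1) bounds all output blocks of a subsystem *jointly*, whereas $\Psi$ allows each block to use the whole bound. Later small-gain theorems for infinite networks treat nonlinear or sublinear gain operators on $\ell^\infty$ [9, 10, 11] or finite-step Lyapunov functions [12], but they also start from pairwise gains. Dissipativity arguments [5, 13, 14, 15] can exploit joint quadratic bounds. In particular, for Euclidean norms and $p=2$, the sufficiency part of our result is a weighted dissipativity argument of this classical kind. Exact norm-dependent formulas for finite interconnections of linear systems with uncertain couplings appear in [16].

In this paper we determine which local data guarantee a simulation function. The main result, Theorem 7, assumes that the output blocks are combined in an $\ell^b$ norm with $p\le b\le\infty$. The input seminorms, and hence the active links, may depend on the modes. As in [1], the constants $\alpha_i,\lambda_i$ do not depend on the modes and are bounded away from zero. The theorem gives a spectral condition that is sufficient, and is necessary for a guarantee over all networks with the given data. It also identifies the supremum of the guaranteed decay rates.

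Theorem 10 gives two classes of data for which weighted sums lose nothing, and it contains [1, Theorem 10] as a special case. For $\ell^a$ input norms and $\ell^b$ output norms, Theorem 12 gives an explicit exact condition whenever $\max\{a,b\}\ge p$. It also shows that the underlying static criterion can be insufficient for every other pair $(a,b)$.

The proofs use several known ideas. Our static criterion is modeled on the monotone bounded invertibility property of [9]. The simulation function is built from a product of two lattice norms, as in Calderón's construction [17], and from the iteration of Rubio de Francia [18]. Row-wise maximization over modes is familiar from [19]. The weights in Theorem 10(b) are obtained like prices in the von Neumann–Gale model [20].

Sections 2 and 3 introduce the networks and simulation functions. Section 4 contains the main result and its consequences. Section 5 treats linear subsystems, and Section 6 gives an example.

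## 2. Preliminaries and System Description

### 2.1. Notation

We write $[t]_+=\max\{t,0\}$ and use the conventions $1/\infty=0$ and $t^0=1$. Inequalities, products, powers and maxima of vectors are taken componentwise. The $\ell^c$ (quasi-)norm is $|\cdot|_c$, and $\ell^c_+$ is the nonnegative cone. A seminorm $N$ on $\mathbb R^J$ is *monotone* if $N(z)\le N(z')$ whenever $|z_j|\le|z'_j|$ for all $j$.

For a monotone, positively homogeneous map $T$ of nonnegative sequences, let
$$
\|T\|_c=\sup\{|Tg|_c: g\ge0,\ |g|_c\le1\}.
$$
Its cone spectral radius is $r_c(T)=\lim_n\|T^n\|_c^{1/n}$ if $\|T\|_c<\infty$, and $r_c(T)=\infty$ otherwise. For a nonnegative matrix that is bounded on $\ell^c$, $c\ge1$, this is the usual spectral radius. The exponents $p,q\in[1,\infty)$ are fixed throughout.

### 2.2. Infinite networks

Each $i\in\mathbb N$ has a finite mode set $S_i$ and a finite set $I_i\subset\mathbb N\setminus\{i\}$, which contains its in-neighbors in all modes. The sets $O_j=\{i:j\in I_i\}$ of out-neighbors are also finite. Put $\bar O_j=\{j\}\cup O_j$.

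**Definition 1.** An *infinite network* $\Sigma$ consists of finite-dimensional subsystems
$$
x_i(k+1)=f_{i,\sigma_i(k)}(x_i(k),w_i(k),u_i(k)),\qquad y_i(k)=h_{i,\sigma_i(k)}(x_i(k)),
$$
with $x_i\in\mathbb X_i$, $u_i\in\mathbb U_i$, $w_i=(w_{ij})_{j\in I_i}\in\mathbb W_i$ and $y_i=(y_{ij})_{j\in\bar O_i}$. They are connected by $w_{ij}=y_{ji}$, and the switching signals $\sigma_i:\mathbb N_0\to S_i$ are arbitrary. The state and input spaces are
$$
\mathbb X=\Big\{(x_i):\sum_i|x_i|^p<\infty\Big\},\qquad \mathbb U=\Big\{(u_i):\sum_i|u_i|^q<\infty\Big\}.
$$
For $s\in S=\prod_iS_i$, the induced transition map $f_s$ is required to map $\mathbb X\times\mathbb U$ into $\mathbb X$. The external output is $y=h_s(x)=(y_{ii})_{i\in\mathbb N}$.

An abstract network $\hat\Sigma$ has the same graph, modes and output dimensions as $\Sigma$. Its variables carry hats.

## 3. Simulation Functions for Switched Networks

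We use the notion of [1, Definition 3].

**Definition 2.** Functions $V_s:\mathbb X\times\hat{\mathbb X}\to\mathbb R_+$, $s\in S$, are *simulation functions* from $\hat\Sigma$ to $\Sigma$ if there are $\alpha,\nu>0$, $\lambda_\infty\in(0,1)$ and $\rho_{\rm ext}\in\mathcal K$ with the following property. For all $s,s',x,\hat x,\hat u$ there is $u\in\mathbb U$ such that
$$
\alpha|h_s(x)-\hat h_s(\hat x)|_p^\nu\le V_s(x,\hat x), \tag{2}
$$
$$
V_{s'}(f_s(x,u),\hat f_s(\hat x,\hat u))\le(1-\lambda_\infty)V_s(x,\hat x)+\rho_{\rm ext}(|\hat u|_q). \tag{3}
$$

The following standard estimate is the basis of all our necessity proofs.

**Proposition 3.** *Let $V_s$ be simulation functions. For all initial states, switching signals and abstract inputs there is a concrete input such that $V(k)=V_{\sigma(k)}(x(k),\hat x(k))$ satisfies*
$$
V(k)\le(1-\lambda_\infty)^kV(0)+\sum_{l<k}(1-\lambda_\infty)^{k-1-l}\rho_{\rm ext}(|\hat u(l)|_q). \tag{4}
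$$
*In particular, if $|\hat u(l)|_q\le\varepsilon$ for all $l$, then*
$$
\alpha|y(k)-\hat y(k)|_p^\nu\le(1-\lambda_\infty)^kV(0)+\rho_{\rm ext}(\varepsilon)/\lambda_\infty. \tag{5}
$$

*Proof.* Iterate (3) and apply (2). ∎

## 4. Compositional Construction under an Exact Small-Gain Condition

We first make the norms in (1) explicit. The vectors of block errors are
$$
\Delta y_i=(|y_{ij}-\hat y_{ij}|)_{j\in\bar O_i},\qquad \Delta w_i=(|w_{ij}-\hat w_{ij}|)_{j\in I_i}.
$$

**Definition 4.** *Local data* $\mathcal D$ consist of the graph, the mode sets, and:

- constants $\alpha_i>0$, $\lambda_i\in(0,1)$ and $\bar\rho>0$;
- monotone norms $M_i$ on $\mathbb R^{\bar O_i}$ that equal $1$ at the coordinate vectors;
- monotone seminorms $N_{i,s_i}$ on $\mathbb R^{I_i}$, $s_i\in S_i$.

A pair $(\Sigma,\hat\Sigma)$ *realizes* $\mathcal D$ if there are functions $V_{i,s_i}:\mathbb X_i\times\hat{\mathbb X}_i\to\mathbb R_+$ with the following properties. For all $s_i,x_i,\hat x_i$,
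$$
\alpha_iM_i(\Delta y_i)^p\le V_{i,s_i}(x_i,\hat x_i). \tag{6}
$$
For all $s_i,s_i',x_i,\hat x_i,\hat u_i,\hat w_i$ there is $u_i$ such that, for all $w_i$,
$$
\begin{aligned}
&V_{i,s_i'}\big(f_{i,s_i}(x_i,w_i,u_i),\hat f_{i,s_i}(\hat x_i,\hat w_i,\hat u_i)\big)\\
&\qquad\le(1-\lambda_i)V_{i,s_i}(x_i,\hat x_i)+N_{i,s_i}(\Delta w_i)^p+\bar\rho|\hat u_i|^q.
\end{aligned}\tag{7}
$$
Finally, as is implicit in [1], $\sum_iV_{i,s_i}$ is finite on $\mathbb X\times\hat{\mathbb X}$, and in the interconnection the $u_i$ can be selected so that $(u_i)\in\mathbb U$.

A link that is inactive in mode $s_i$ is described by a seminorm $N_{i,s_i}$ that ignores the corresponding coordinate. We put $N_i=\max_{s_i}N_{i,s_i}$. The following uniformity assumption is taken from [1] and is in force from now on.

**Assumption 5.** $\underline\alpha=\inf_i\alpha_i>0$ and $\underline\lambda=\inf_i\lambda_i>0$.

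Let $v\in\ell^1_+$, and let $e_{ij}\ge0$ for $j\in I_i$. Write $e_i=(e_{ij})_{j\in I_i}$. We call $(v,e)$ *admissible* if
$$
\alpha_jM_j\big(0,(e_{ij})_{i\in O_j}\big)^p\le v_j\qquad\text{for all }j,
$$
where the zero occupies the external coordinate. By (6), the values $v_i=V_{i,s_i}(x_i,\hat x_i)$ and the link errors $e_i=\Delta w_i$ always form an admissible pair.

**Definition 6.** Let $\lambda\in[0,1)$. We consider three properties of $\mathcal D$.

- $(\mathrm A)$: Every pair realizing $\mathcal D$ has simulation functions.
- $(\mathrm A_\lambda)$: Every pair realizing $\mathcal D$ has simulation functions with $\nu=p$, $\lambda_\infty>\lambda$ and, for some $C>0$,
$$
\rho_{\rm ext}(t)=Ct^q,\qquad \sum_iV_{i,s_i}\le V_s\le C\sum_iV_{i,s_i}.
$$
- $(\mathrm U_\lambda)$: There is $K>0$ such that every admissible pair with finitely supported $v$ satisfies
$$
|v|_1\le K\sum_i\big[(\lambda_i-\lambda)v_i-N_i(e_i)^p\big]_+. \tag{8}
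$$

Taking a coordinate vector for $v$ and $e=0$ shows that $(\mathrm U_\lambda)$ forces $\lambda<\underline\lambda$.

Now suppose that $M_i=|\cdot|_b$ for all $i$. For $g\ge0$ and $\lambda<\underline\lambda$, define the gain operators
$$
\begin{aligned}
(Gg)_i&=\max\Big\{N_i\big((\alpha_j^{-1/p}g_j\zeta_j)_{j\in I_i}\big):\zeta\ge0,\ |\zeta|_b\le1\Big\},\\
(T_\lambda g)_i&=(\lambda_i-\lambda)^{-1/p}(Gg)_i.
\end{aligned}\tag{9}
$$
They are monotone, positively homogeneous and subadditive. Each component is a continuous function of finitely many coordinates. We can now state the main result.

**Theorem 7.** *Let Assumption 5 hold, and let $M_i=|\cdot|_b$ for all $i$, where $p\le b\le\infty$. Define $c$ by $1/c=1/p-1/b$. For every $\lambda\in[0,\underline\lambda)$, the following are equivalent:*

1. *$r_c(T_\lambda)<1$;*
2. *$(\mathrm U_\lambda)$;*
3. *$(\mathrm A_\lambda)$.*

*In this case one can take $V_s=W\big((V_{i,s_i})_{i\in\mathbb N}\big)$ with $W$ given by (11) below. The inputs are the local ones from (7), and $W$ and all constants depend only on $\mathcal D$ and $\lambda$.*

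*If also $\sup_i\alpha_i<\infty$, then $r_c(T_0)<1$ is equivalent to $(\mathrm A)$.*

One part of the theorem does not depend on the form of the output norms, so we prove it separately.

**Lemma 8.** *For arbitrary local data, $(\mathrm A_\lambda)$ implies $(\mathrm U_\lambda)$. If $\bar\alpha=\sup_i\alpha_i<\infty$, then $(\mathrm A)$ implies $(\mathrm U_0)$.*

*Proof.* We construct a *test pair* realizing $\mathcal D$. In the concrete network, all state and input sets are $\{0\}$ and all outputs vanish. In the abstract network, $\hat x_i$ and $\hat u_i$ range over $\mathbb R^{\bar O_i}$ with the norm $M_i$. Put $\hat y_i=\alpha_i^{-1/p}\hat x_i$, $V_i=M_i(\hat x_i)^p$ and
$$
\hat x_i^+=\Big[(1-\lambda_i)V_i+\min\{V_i,N_{i,s_i}(\hat w_i)^p\}+\bar\rho M_i(\hat u_i)^q\Big]^{1/p}\frac{\hat u_i}{M_i(\hat u_i)},
$$
with $\hat x_i^+=0$ if $\hat u_i=0$. Thus the input chooses the direction of the next state. Inequalities (6) and (7) hold. The state stays in $\hat{\mathbb X}$ because $V_i^+\le2V_i+\bar\rho M_i(\hat u_i)^q$.

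Let $(v,e)$ be admissible, where $v$ has finite support $F$. For $j\in F$, choose $t_j\ge0$ such that
$$
\hat x_j^0=\big(t_j,(\alpha_j^{1/p}e_{ij})_{i\in O_j}\big)
$$
satisfies $M_j(\hat x_j^0)^p=v_j$. This is possible by admissibility and continuity. Put $\hat x_j^0=0$ for $j\notin F$. Freeze modes with $N_{i,s_i}(e_i)=N_i(e_i)$, and choose numbers
$$
m_i>\big[(\lambda_i-\lambda)v_i-N_i(e_i)^p\big]_+\qquad(i\in F).
$$
Let $\vartheta=1-\lambda$. For $i\in F$, let $\hat u_i(k)$ be the positive multiple of $\hat x_i^0$ with $\bar\rho M_i(\hat u_i(k))^q=\vartheta^km_i$. All other inputs are zero.

We claim that the solution starting at $\hat x^0$ satisfies $\hat x(k)\ge\vartheta^{k/p}\hat x^0$. If this holds at time $k$, then $V_i\ge\vartheta^kv_i$ and $\hat w_i\ge\vartheta^{k/p}e_i$. For $i\in F$, the bracket in the dynamics is therefore at least
$$
\vartheta^k\big[(1-\lambda_i)v_i+\min\{v_i,N_i(e_i)^p\}+m_i\big]\ge\vartheta^{k+1}v_i.
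$$
This proves the claim by induction.

Assume $(\mathrm A_\lambda)$. Then (4) gives
$$
\vartheta^k|v|_1\le(1-\lambda_\infty)^kV(0)+\frac{C\vartheta^k}{\bar\rho(\lambda_\infty-\lambda)}\sum_{i\in F}m_i.
$$
Divide by $\vartheta^k$, let $k\to\infty$, and let each $m_i$ decrease to its lower bound. We obtain (8) with $K=C/(\bar\rho(\lambda_\infty-\lambda))$.

Now assume that $(\mathrm A)$ holds, $\bar\alpha<\infty$, and $(\mathrm U_0)$ fails. Admissibility is preserved by the scaling $(v,e)\mapsto(tv,t^{1/p}e)$. Hence, for every $n$, we can arrange $|v|_1=n$ and $\sum_im_i\le\bar\rho$, with $\lambda=0$. The inputs above then satisfy $|\hat u(k)|_q\le1$.

At an arbitrary time $k$, turn each input to the external coordinate without changing its norm. Then $|\hat y(k+1)|_p^p\ge n/\bar\alpha$. Letting $k\to\infty$ in (5) gives $\alpha(n/\bar\alpha)^{\nu/p}\le\rho_{\rm ext}(1)/\lambda_\infty$ for every $n$, which is impossible. ∎

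*Proof of Theorem 7.* By Lemma 8, it remains to prove $1\Rightarrow3$ and $2\Rightarrow1$.

**Step 1: a factorization estimate.** Let $(v,e)$ be admissible and $v\le(g\xi)^p$, where $g\ge0$ and $\xi\in\ell^b_+$. We show that there is $\eta\ge0$ with
$$
|\eta|_b\le|\xi|_b,\qquad N_i(e_i)\le(Gg)_i\,\eta_i\quad\text{for all }i. \tag{10}
$$
Put $\zeta_{ij}=\alpha_j^{1/p}e_{ij}/g_j$. If $g_j=0$, then $e_{ij}=0$, and we put $\zeta_{ij}=0$. Admissibility gives $|(\zeta_{ij})_{i\in O_j}|_b\le\xi_j$. Let $\eta_i=|(\zeta_{ij})_{j\in I_i}|_b$. The $\ell^b$ norm of the array $(\zeta_{ij})$ can be computed by rows or by columns, so $|\eta|_b\le|\xi|_b$. The second inequality in (10) follows from (9) by homogeneity.

**Step 2: $1\Rightarrow3$.** For $\lambda<\lambda'<\underline\lambda$ we have
$$
T_{\lambda'}\le\Big(\frac{\underline\lambda-\lambda}{\underline\lambda-\lambda'}\Big)^{1/p}T_\lambda.
$$
So we can fix such a $\lambda'$ for which $T=T_{\lambda'}$ satisfies $r_c(T)<1$. Put $\delta_i=\lambda_i-\lambda'$, $\underline\delta=\inf_i\delta_i>0$ and $L=\sum_{n\ge0}\|T^n\|_c<\infty$.

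The set $\mathcal C=\{g\in\ell^c_+:Tg\le g\}$ is a convex cone. For $h\in\ell^c_+$, let $Rh=\sum_{n\ge0}T^nh$. Then $h\le Rh$ and $|Rh|_c\le L|h|_c$. Subadditivity and componentwise continuity of $T$ give $Rh\in\mathcal C$.

Let $\|\xi\|=(\sum_i\xi_i^b/\delta_i)^{1/b}$, with $\|\xi\|=|\xi|_\infty$ if $b=\infty$. For $v\in\ell^1_+$, define
$$
W(v)=\inf\big\{\|\xi\|^p:\ \xi\in\ell^b_+,\ g\in\mathcal C,\ |g|_c\le1,\ v\le(g\xi)^p\big\}. \tag{11}
$$
This function is monotone and positively homogeneous. We establish three further properties.

*Bounds.* With $\bar L=L^p\underline\delta^{-p/b}$,
$$
|v|_1\le W(v)\le\bar L|v|_1. \tag{12}
$$
The lower bound follows from Hölder's inequality, since $|g\xi|_p\le|g|_c|\xi|_b\le\|\xi\|$. For the upper bound, assume $|v|_1=1$ and take $g=R(v^{1/c})/L$ and $\xi=Lv^{1/b}$.

*Perturbations.* For $v,v'\in\ell^1_+$ and $\varepsilon>0$,
$$
W(v+v')\le(1+\varepsilon)^p\big(W(v)+\varepsilon^{-p}W(v')\big). \tag{13}
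$$
Indeed, let $(g,\xi)$ and $(g',\xi')$ be feasible in (11) for $v$ and $v'$. Then
$$
g''=\frac{g+\varepsilon g'}{1+\varepsilon},\qquad \xi''=(1+\varepsilon)\big(\xi^p+\varepsilon^{-p}\xi'^{\,p}\big)^{1/p}
$$
is feasible for $v+v'$. The triangle inequality in weighted $\ell^{b/p}$ gives (13).

*Contraction.* For admissible $(v,e)$, put $\tilde v_i=(1-\lambda_i)v_i+N_i(e_i)^p$. Then
$$
W(\tilde v)\le(1-\lambda')W(v). \tag{14}
$$
To see this, let $g\in\mathcal C$ and $v\le(g\xi)^p$, and take $\eta$ from (10). Since $Tg\le g$, we have $N_i(e_i)^p\le\delta_ig_i^p\eta_i^p$. With $\tau_i=\delta_i/(1-\lambda')\in(0,1)$, it follows that
$$
\tilde v\le(1-\lambda')(g\tilde\xi)^p,\qquad \tilde\xi_i^{\,p}:=(1-\tau_i)\xi_i^p+\tau_i\eta_i^p.
$$
If $b<\infty$, convexity of $t\mapsto t^{b/p}$ gives $\tilde\xi_i^{\,b}\le(1-\tau_i)\xi_i^b+\tau_i\eta_i^b$. Dividing by $\delta_i$ and summing, we get
$$
\|\tilde\xi\|^b\le\|\xi\|^b+\frac{|\eta|_b^b-|\xi|_b^b}{1-\lambda'}\le\|\xi\|^b.
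$$
If $b=\infty$, the inequality $\|\tilde\xi\|\le\|\xi\|$ is immediate. This proves that $\tilde v\in\ell^1_+$ and that (14) holds.

Now set $V_s=W((V_{i,s_i})_i)$. By (6) and (12), inequality (2) holds with $\nu=p$ and $\alpha=\underline\alpha$. Choose the inputs from (7). The next vector of local values is at most $\tilde v+(\bar\rho|\hat u_i|^q)_i$. By (12)–(14),
$$
V_{s'}(f_s(x,u),\hat f_s(\hat x,\hat u))\le(1+\varepsilon)^p(1-\lambda')V_s(x,\hat x)+(1+1/\varepsilon)^p\bar L\bar\rho\,|\hat u|_q^q.
$$
For small $\varepsilon$, the first coefficient is less than $1-\lambda$. This proves $(\mathrm A_\lambda)$.

**Step 3: $2\Rightarrow1$.** Now write $T=T_\lambda$ and $\delta_i=\lambda_i-\lambda$. Fix $\theta\in(0,1)$ with $K(1-\theta^{2p})\le1/2$. Let $h\ge0$ be nonzero and finitely supported, let $n\in\mathbb N$, and put
$$
g=\max_{0\le k\le n}\theta^{-k}T^kh,\qquad F=\operatorname{supp}g,\qquad E=\{i:g_i>h_i\}.
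$$
The set $F$ is finite because all $O_j$ are finite. For $i\in E$ the maximum is attained at some $k\ge1$, so monotonicity gives
$$
(Tg)_i\ge\theta g_i\qquad(i\in E). \tag{15}
$$

We construct $\xi\ge0$ supported in $F$, and link errors $e$, such that $(v,e)$ is admissible for $v=(g\xi)^p$ and
$$
|v|_1\ge|g|_c^p,\qquad |(\xi_i)_{i\in F\setminus E}|_b\le1,\qquad N_i(e_i)^p\ge\theta^{2p}\delta_iv_i\quad(i\in E). \tag{16}
$$
If $b=\infty$, take $\xi=1$ on $F$ and $e_{ij}=\alpha_j^{-1/p}g_j$.

Let $b<\infty$. For $i\in E$, let $(\zeta_{ij})_{j\in I_i}$ attain the maximum defining $(Gg)_i$, with $\zeta_{ij}=0$ for $j\notin F$. Set all remaining $\zeta_{ij}$ to zero. The matrix $P=((\theta\zeta_{ij})^b)_{i,j\in F}$ has row sums at most $\theta^b$, and its rows outside $E$ vanish.

Let $\pi^0=g^c/|g|_c^c$ if $c<\infty$. If $c=\infty$, let $\pi^0$ be the point mass at a maximum of $g$. In both cases $\pi^0$ is a probability row vector with $|g(\pi^0)^{1/b}|_p=|g|_c$. Define
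$$
\pi=\sum_{k\ge0}\pi^0P^k,\qquad \xi=\pi^{1/b},\qquad e_{ij}=\theta\alpha_j^{-1/p}g_j\zeta_{ij}\xi_i.
$$
Since $\pi=\pi^0+\pi P$, we have
$$
\alpha_j^{1/p}|(e_{ij})_{i\in O_j}|_b=g_j(\pi P)_j^{1/b}\le g_j\xi_j\qquad(j\in F),
$$
so $(v,e)$ is admissible. The first inequality in (16) follows from $\pi\ge\pi^0$. Summing $\pi=\pi^0+\pi P$ gives $\sum_F\pi_i\le1+\sum_E\pi_i$, which is the second. The third follows from (15), because for $i\in E$
$$
N_i(e_i)=\theta\xi_i(Gg)_i\ge\theta^2\delta_i^{1/p}g_i\xi_i.
$$

Apply (8) to this pair. Since $g=h$ on $F\setminus E$, (16) and Hölder's inequality give
$$
|v|_1\le K(1-\theta^{2p})|v|_1+K\sum_{i\in F\setminus E}(h_i\xi_i)^p\le\tfrac12|v|_1+K|h|_c^p.
$$
Therefore
$$
|T^nh|_c\le\theta^n|g|_c\le(2K)^{1/p}\theta^n|h|_c. \tag{17}
$$
Each component of $T^nh$ depends on finitely many coordinates of $h$, so (17) extends by truncation to all $h\in\ell^c_+$. Hence $r_c(T)\le\theta<1$. ∎

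**Remark 9.** If $r_c(T_0)<1$, the supremum of the decay rates guaranteed in the sense of $(\mathrm A_\lambda)$ is
$$
\sup\{\lambda\in[0,\underline\lambda):r_c(T_\lambda)<1\}.
$$
Necessity in Theorem 7 refers to the class of all pairs with the given data. A particular pair may have simulation functions even when its data violate the condition.

### 4.1. Weighted sums

The function $W$ cannot always be replaced by a weighted sum, as Section 6 shows. In the following two cases it can, with no loss in the guaranteed rates.

**Theorem 10.** *Let Assumption 5 and $(\mathrm U_\lambda)$ hold. Suppose that one of the following is true.*

*(a) $M_i=|\cdot|_p$ for all $i$.*

*(b) For all $i$, the function $z\mapsto M_i(0,z^{1/p})^p$ is convex and $z\mapsto N_i(z^{1/p})^p$ is concave on the nonnegative orthant.*

*Then there are bounded weights $\mu_i\ge1$, depending only on $\mathcal D$ and $\lambda$, such that $V_s=\sum_i\mu_iV_{i,s_i}$ has the properties required in $(\mathrm A_\lambda)$. In particular, $(\mathrm U_\lambda)$ and $(\mathrm A_\lambda)$ are also equivalent in case (b).*

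Case (b) includes $\ell^{b_i}$ output norms and mode-independent weighted $\ell^{a_i}$ input norms with $a_i\le p\le b_i$. These exponents may vary from node to node.

*Proof.* By (7), it suffices to find bounded weights $\mu_i\ge1$ and $\lambda_\infty\in(\lambda,1)$ such that all admissible pairs satisfy
$$
\sum_i\mu_i\tilde v_i\le(1-\lambda_\infty)\sum_i\mu_iv_i. \tag{18}
$$

(a) By Theorem 7, Step 2 applies with $b=p$ and $c=\infty$. Take $g=R\mathbf 1$, so that $g\in\mathcal C$ and $1\le g_i\le L$. Put $\mu_i=L^p/(\delta_ig_i^p)$. For $\xi=v^{1/p}/g$ we have $L^p\|\xi\|^p=\sum_i\mu_iv_i$. The proof of (14) now gives (18) with $\lambda_\infty=\lambda'$.

(b) We use the following case of Fan's minimax theorem [21]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $J:X\times Y\to\mathbb R$ is continuous and affine in its first argument and convex in its second, then $\max_X\inf_YJ=\inf_Y\max_XJ$.

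Take $X=[0,K]^{\mathbb N}$ with the product topology. Let $Y$ be the set of finitely supported admissible pairs, written in the coordinates $(v,z)$ with $z=e^p$. Put
$$
J(\mu;v,z)=\sum_i\mu_i\big[(\lambda_i-\lambda)v_i-N_i(z_i^{1/p})^p\big]-|v|_1.
$$
The sum has finitely many nonzero terms, and (b) supplies the convexity hypotheses. By (8), $\max_XJ\ge0$ on $Y$. Hence there is a single $\mu\in X$ such that
$$
\sum_i\mu_iN_i(e_i)^p\le\sum_i\big(\mu_i(\lambda_i-\lambda)-1\big)v_i \tag{19}
$$
on $Y$. Coordinate vectors $v$ with $e=0$ give $\mu_i(\lambda_i-\lambda)\ge1$. Thus $\mu_i\ge1$ and $\lambda+1/K<1$.

For a general admissible pair, set $v_j$ and $e_{ij}$ to zero for $j>n$ and let $n\to\infty$. By monotone convergence, (19) still holds. Adding $\sum_i\mu_i(1-\lambda_i)v_i$ to both sides gives (18) with $\lambda_\infty=\lambda+1/K$. The final assertion follows from Lemma 8. ∎

**Remark 11.** The proof of [1, Theorem 10] uses the norms only through the estimates
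$$
|y_{ji}-\hat y_{ji}|\le|y_j-\hat y_j|,\qquad \rho_i|w_i-\hat w_i|^p\le\sum_j\lambda_i\psi_{ij}\alpha_j|w_{ij}-\hat w_{ij}|^p,
$$
with one matrix $\Psi$ for all modes. The networks considered there thus realize the data with $b=\infty$ and $N_{i,s_i}(z)^p=\sum_j\lambda_i\psi_{ij}\alpha_j|z_j|^p$. For these data, $(T_0g)^p=\Psi g^p$, so $r_p(T_0)^p=r_1(\Psi)$. Theorems 7 and 10(b) therefore contain [1, Theorem 10]. They also show that its condition is exact for the weakened data that remain after these two estimates.

### 4.2. Explicit conditions

Consider (1) with the input blocks combined in $\ell^a$ and the output blocks in $\ell^b$, where $a,b\in[1,\infty]$. That is,
$$
M_i=|\cdot|_b,\qquad N_{i,s_i}(z)=\rho_i^{1/p}\,|(z_j)_{j\in I_{i,s_i}}|_a,\qquad I_i=\bigcup_{s_i}I_{i,s_i}. \tag{20}
$$
Put $\kappa_{ij}=\rho_i/(\lambda_i\alpha_j)$ for $j\in I_i$, and $\kappa_{ij}=0$ otherwise. With $b^*=\max\{b,p\}$, define
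$$
\frac1t=\Big[\frac1a-\frac1{b^*}\Big]_+,\qquad \frac1c=\frac1p-\frac1{b^*},\qquad (Tg)_i=\max_{s_i}\big|(\kappa_{ij}^{1/p}g_j)_{j\in I_{i,s_i}}\big|_t.
$$

**Theorem 12.** *Consider data of the form (20) satisfying Assumption 5.*

*(a) For all $a,b$, the condition $r_c(T)<1$ implies $(\mathrm A_0)$.*

*(b) If $\max\{a,b\}\ge p$, then $r_c(T)<1$, $(\mathrm U_0)$ and $(\mathrm A_0)$ are equivalent. They are equivalent to $(\mathrm A)$ if $\sup_i\alpha_i<\infty$.*

*(c) For every pair $a,b<p$, there are data of the form (20) that satisfy $(\mathrm U_0)$ but not $(\mathrm A)$.*

*Proof.* (a) Since $|\cdot|_{b^*}\le|\cdot|_b$, a pair realizing (20) also realizes the data with $b^*$ in place of $b$. Hölder's inequality and its equality case give $\max\{|z\zeta|_a:|\zeta|_{b^*}\le1\}=|z|_t$. Hence $T$ is the operator $T_0$ of these data, and Theorem 7 applies.

(b) For $b\ge p$ this is Theorem 7. Let $b<p\le a$, so that $t=c=\infty$. By (a) and Lemma 8, we only need to show that $(\mathrm U_0)$ implies $r_\infty(T)<1$.

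Define $\theta,h,g,E,F$ as in Step 3, and start at a node $i_0$ where $g$ is maximal. While $i_l\in E$, use (15) to choose $i_{l+1}\in I_{i_l}$ with $\kappa_{i_li_{l+1}}^{1/p}g_{i_{l+1}}\ge\theta g_{i_l}$. This produces either a simple cycle in $E$ or a simple path from $i_0$ that ends in $F\setminus E$.

On that cycle or path, put $v_i=g_i^p$ and $e_{i_li_{l+1}}=\alpha_{i_{l+1}}^{-1/p}g_{i_{l+1}}$. Set all other entries to zero. Each node feeds at most one link, so the pair is admissible. Moreover, $N_i(e_i)^p\ge\theta^p\lambda_iv_i$ for $i\in E$.

For a cycle, (8) gives $|v|_1\le|v|_1/2$, which is impossible. For a path, it gives $|g|_\infty^p\le|v|_1\le2K|h|_\infty^p$. Thus (17) holds, and $r_\infty(T)<1$.

(c) Take one mode, $I_1=\{2,3\}$ and $I_2=I_3=\{1\}$, and leave all other nodes isolated. Since $a,b<p$, there is $\gamma$ with
$$
2^{1/p-1/a}<\gamma<2^{-[1/a-1/b]_+}.
$$
Let $\alpha_i=1$, $\lambda_i=\tau$, $\rho_1=\tau\gamma^p$ and $\rho_2=\rho_3=\tau$. Put $\chi=1/(2-\tau)$. Choose $\tau\in(0,1/3]$ so small that $\gamma\,|(\chi,(1-\tau)\chi)^{1/p}|_a\ge1$.

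If the right-hand side of (8) vanishes for $\lambda=0$, then
$$
v_1^{1/p}\le\gamma|(v_2,v_3)^{1/p}|_a\le\gamma|(e_{21},e_{31})|_a\le\gamma2^{[1/a-1/b]_+}v_1^{1/p}.
$$
So $v_1=v_2=v_3=0$. Compactness and homogeneity give (8) on these three nodes, and each isolated node contributes $\tau v_i$ to its right-hand sum. Hence $(\mathrm U_0)$ holds.

Start the test pair of Lemma 8 with $(V_1,V_2,V_3)=(1,\chi,(1-\tau)\chi)$. Let the states of nodes 2 and 3 always point along their links to node 1. Let the state of node 1 point alternately to nodes 3 and 2, beginning with node 3. Arbitrarily small inputs maintain these directions.

Since $(1-\tau)\chi\ge\tau$ and $(1-\tau)^2\chi+\tau=\chi$, induction shows that $V_1\ge1$ at all times, while $V_2$ and $V_3$ exchange the lower bounds $\chi$ and $(1-\tau)\chi$. Turning node 1 to its external coordinate gives $|\hat y|_p\ge1$ at an arbitrarily late time. If simulation functions existed, (5) would give $\alpha\le\rho_{\rm ext}(\varepsilon)/\lambda_\infty$ for every $\varepsilon>0$, a contradiction. ∎

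Two cases of the condition are especially simple. If the topology is fixed and $t<\infty$, the substitution $g\mapsto g^t$ turns it into
$$
r_{c/t}\big((\kappa_{ij}^{t/p})_{i,j}\big)<1,
$$
a condition on an entrywise power of the gain matrix. If $b\le p\le a$, it becomes the path condition
$$
\sup_{i,j}\kappa_{ij}<\infty\quad\text{and}\quad\sup_{i_0,\dots,i_n}\kappa_{i_0i_1}\cdots\kappa_{i_{n-1}i_n}<1\ \text{ for some }n. \tag{21}
$$
No node degrees occur in (21). Suppose, for instance, that every node has $d$ in-neighbors and $d$ out-neighbors, and that $\kappa_{ij}=\kappa$ on all links. Then (21) reads $\kappa<1$. Every column of $\Psi$ sums to $d^2\kappa$, so [1] requires $\kappa<d^{-2}$.

### 4.3. Passing to finite networks

Keep the subsystems $1,\dots,n$, and regard the signals $w_{ij},\hat w_{ij}$ with $i\le n<j$ as additional inputs. Their mismatch is measured by
$$
B_n=\sum_{j>n}\alpha_j\big|(|w_{ij}-\hat w_{ij}|)_{i\in O_j,\,i\le n}\big|_b^p.
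$$

**Theorem 13.** *In the setting of Theorem 7, let $r_c(T_\lambda)<1$. There are $\lambda_\infty>\lambda$ and $C$, independent of $n$, such that for every pair realizing $\mathcal D$ the functions $V^{(n)}_s=W(V_{1,s_1},\dots,V_{n,s_n},0,\dots)$ satisfy the bounds (12) and*
$$
\big(V^{(n)}_{s'}\big)^+\le(1-\lambda_\infty)V^{(n)}_s+C\Big(B_n+\sum_{i\le n}|\hat u_i|^q\Big).
$$
*Conversely, suppose that for every pair realizing $\mathcal D$, the truncations with zero additional inputs have simulation functions as in $(\mathrm A_\lambda)$, with constants independent of $n$. Then $r_c(T_\lambda)<1$.*

*Proof.* Let $v$ be the vector of the first $n$ local values, extended by zeros. Let $v'_j$ be the $j$-th summand of $B_n$ for $j>n$, and zero otherwise. Put $e_i=\Delta w_i$ for $i\le n$ and $e_i=0$ for $i>n$. Then $(v+v',e)$ is admissible.

Apply the final estimate of Step 2 to this pair, and bound $W(v+v')$ by (12) and (13). This gives the stated inequality with $1-\lambda_\infty=(1+\varepsilon)^{2p}(1-\lambda')$, which is less than $1-\lambda$ for small $\varepsilon$.

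For the converse, each trajectory used in Lemma 8 is supported in a fixed finite set. It is therefore a trajectory of a sufficiently large truncation of the test pair. The same argument gives $(\mathrm U_\lambda)$, and Theorem 7 applies. ∎

## 5. Abstractions for Linear Systems

The quadratic local simulation functions used for linear subsystems in [1, 2] correspond to (20) with $a=b=p=q=2$. Whenever such functions are available, Theorems 10(a) and 12 give a weighted-sum simulation function under (21). The local abstractions and interfaces do not change.

The test pair in Lemma 8 is nonlinear and discontinuous, so one might hope for a weaker condition for linear subsystems. The next theorem excludes this above the threshold, provided that each mode may be split into finitely many modes with the same local inequalities.

**Theorem 14.** *In the setting of Theorem 7, let $q=p$, $\bar\alpha=\sup_i\alpha_i<\infty$ and $1<r_c(T_0)<\infty$. After each mode is replaced by finitely many copies, the data are realized by a pair of networks of scalar linear switched subsystems that has no simulation functions.*

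*Proof.* Choose $\theta\in(0,1)$ with $\theta^3r_c(T_0)\ge1$. Let $\Omega_i$ be the set of points of the grid $m^{-1}\mathbb N_0^{\bar O_i}$ in the unit ball of $|\cdot|_b$. For a large integer $m=m(i)$, every $z\ge0$ in this ball satisfies $\theta z\le\omega$ for some $\omega\in\Omega_i$.

Choose also finite sets $\Phi_{i,s_i}$ of nonnegative vectors such that
$$
\theta N_{i,s_i}(z)\le\max_{\varphi\in\Phi_{i,s_i}}\varphi^\top z\le N_{i,s_i}(z)\qquad(z\ge0).
$$
A monotone seminorm is a norm on the coordinates on which it depends, so such sets are obtained from supporting functionals and compactness of the unit sphere.

In mode $(s_i,\omega,\varphi)$, with $\omega\in\Omega_i$ and $\varphi\in\Phi_{i,s_i}$, define
$$
\hat x_i^+=(1-\lambda_i)\hat x_i+\theta\lambda_i^{1-1/p}\varphi^\top\hat w_i+(1-\theta)\lambda_i\bar\rho^{1/p}\hat u_i,\qquad \hat y_i=\alpha_i^{-1/p}\omega\,\hat x_i.
$$
The concrete subsystem has the same equations without the input term. For $V_i=|x_i-\hat x_i|^p$, inequality (6) is immediate. Jensen's inequality with the weights $1-\lambda_i$, $\theta\lambda_i$ and $(1-\theta)\lambda_i$ gives (7).

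Both networks are well defined on $\ell^p$. Indeed, (10) with $g=v^{1/c}$ and $\xi=v^{1/b}$, together with Hölder's inequality, gives $\sum_iN_i(e_i)^p\le\|T_0\|_c^p|v|_1$ for admissible pairs.

By Theorem 7, the data with $\theta^3N_i$ in place of $N_i$ violate $(\mathrm U_0)$. After scaling, we obtain for every $n$ a finitely supported admissible pair with
$$
|v|_1=n,\qquad \sum_i\big[v_i-\theta^{3p}N_i(e_i)^p/\lambda_i\big]_+\le(1-\theta)^p\bar\rho.
$$
Put $\bar x=v^{1/p}$, and define a constant input by
$$
(1-\theta)\bar\rho^{1/p}\hat u_i=\big[\bar x_i-\theta^3\lambda_i^{-1/p}N_i(e_i)\big]_+.
$$
Since $[x-y]_+^p\le[x^p-y^p]_+$ for $x,y\ge0$, we have $|\hat u|_p\le1$.

By the choice of the finite sets, there are modes for which $\varphi_i^\top e_i\ge\theta N_i(e_i)$, and for which $\hat x\ge\bar x$ implies $\hat w\ge\theta e$. In these modes, $\hat x\ge\bar x$ implies $\hat x^+\ge\bar x$.

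Start at $x=0$ and $\hat x=\bar x$. The concrete state remains zero. At an arbitrarily late time, switch each $\omega_i$ to the external coordinate vector. Then $|y-\hat y|_p^p\ge n/\bar\alpha$. Since $n$ is arbitrary, this contradicts (5) as in Lemma 8. ∎

## 6. Example

Consider a mesh of scattering junctions on the lattice $\mathbb Z^D$, in which every node exchanges one scalar signal in each direction with its $d=2D$ neighbors. Fix $p=q\in[1,2]$ and use Euclidean norms within each subsystem. A junction has a port state $x_i\in\mathbb R^{d+1}$, an internal state $z_i\in\mathbb R^m$ and a scalar input $u_i$. Its dynamics are
$$
x_i^+=\beta U_{s_i}w_i+B_{s_i}(u_i+H_{s_i}z_i),\qquad z_i^+=A_{s_i}z_i+E_{s_i}x_i,\qquad y_i=x_i.
$$
Here $w_i\in\mathbb R^d$, $0<\beta<1$, all nodes have the same finite mode set, and each matrix $[\,U_{s_i}\ B_{s_i}\,]$ is orthogonal.

The abstraction discards the internal state:
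$$
\hat x_i^+=\beta U_{s_i}\hat w_i+B_{s_i}\hat u_i,\qquad \hat y_i=\hat x_i.
$$
With the interface $u_i=\hat u_i-H_{s_i}z_i$, the function $V_i=|x_i-\hat x_i|^p$ satisfies $V_i^+=\beta^p|w_i-\hat w_i|^p$. Thus (20) holds with $a=b=2$, $\alpha_i=1$, $\rho_i=\beta^p$ and any $\lambda_i=\tau\in(\beta^p,1)$.

**The new condition.** Let $\kappa=\beta^p/\tau<1$. Then $(Tg)_i=\kappa^{1/p}\max_{j\in I_i}g_j$. At most $(2n+1)^D$ nodes lie within distance $n$ of a given node, so
$$
\|T^n\|_c\le\kappa^{n/p}(2n+1)^{D/c}.
$$
Hence $r_c(T)<1$, and Theorem 7 gives simulation functions for *every* $\beta<1$.

**The condition of [1].** Take any local abstractions and any local functions satisfying (1) with these norms and Assumption 5. The input $u_i$ does not depend on $w_i$. Letting $|w_i|\to\infty$ in (1) therefore shows that $\rho_i\ge\alpha_i\beta^p$. Thus $\psi_{ij}\ge d\beta^p\alpha_i/\alpha_j$ on every link. Summing over the $d^n$ walks of length $n$ from a node $j$ gives
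$$
\sum_i(\Psi^n)_{ij}\ge(d^2\beta^p)^n\,\underline\alpha/\alpha_j.
$$
So [1, Theorem 10] requires $\beta^p<d^{-2}$, however the local abstractions and functions are chosen. Even without the factor $\bar N_i$ in $\Psi$, it would require $\beta^p<d^{-1}$.

**Weighted sums.** Suppose that $\sum_i\mu_i|x_i-\hat x_i|^p$ is a simulation function, with $\inf_i\mu_i>0$. Take $\hat u=0$ and $x_j-\hat x_j=d^{-1/2}(0,1,\dots,1)$, with no error at the other nodes. Since $B_{s_i}^\top U_{s_i}=0$, every neighbor $i$ of $j$ has $V_i^+\ge\beta^pd^{-p/2}$ for every input. By (3),
$$
\beta^pd^{-p/2}\sum_{i\in O_j}\mu_i\le\mu_j.
$$
Taking the infimum over $j$ gives $\beta^pd^{1-p/2}\le1$.

For the planar mesh, $d=4$, the three approaches compare as follows.

| | $p=2$ | $p=1$ |
|---|---|---|
| [1, Theorem 10] | requires $\beta<1/4$ | requires $\beta<1/16$ |
| Weighted sums of the above $V_i$ | every $\beta<1$, by Theorem 10(a) | require $\beta\le1/2$ |
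| Theorem 7 | every $\beta<1$ | every $\beta<1$ |

## 7. Conclusions

For $\ell^b$ output norms with $b\ge p$, and under the uniformity assumptions of [1], one spectral radius on $\ell^c$ decides whether given local data guarantee a simulation function comparable to the sum of the local ones. The same criterion gives the supremum of the guaranteed decay rates and characterizes size-independent guarantees for finite truncations. For Euclidean norms and $p=2$, it reduces to a path condition that does not involve the node degrees. For $\ell^a$ input norms and $\ell^b$ output norms, the explicit condition is exact whenever $\max\{a,b\}\ge p$. When $a,b<p$ we have proved only its sufficiency, and an exact criterion in that range remains open.
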